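\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\gamma}
\newcommand{\V}{\mathrm{val}}

\title{A Short Convergence Proof for Generalized Minimax Q-learning in Two-Player Zero-Sum Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized minimax Q-learning algorithm of Diddigi, Kamanchi and Bhatnagar, which uses successive relaxation to learn the value of a discounted zero-sum Markov game. Its almost sure convergence was deduced from general theorems of stochastic approximation and, when the relaxation parameter is estimated, under the assumption that the iterates are bounded. In this work, we give a direct proof. We divide the error by its own running maximum and show, by a one-step inequality, that the ratio tends to zero. No separate stability argument is needed, and the noise is handled by the convergence theorem for $L^2$-bounded martingales. The same proof covers the synchronous, asynchronous and model-free versions of the algorithm, without the boundedness assumption.
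\end{abstract}

\section{Introduction}
In a two-player zero-sum Markov game, the joint action of two agents determines a payoff and the law of the next state. One agent wants the discounted sum of the payoffs to be large and the other wants it to be small. If the transition probabilities are known, the min-max value can be computed by fixed point iteration \cite{shapley}. If only sampled transitions are available, it can be learned by minimax Q-learning \cite{littman}.

Successive relaxation was used to speed up value iteration in \cite{reetz} and Q-learning in \cite{sorq}. In \cite{dkb}, it is carried over to games, and the resulting generalized minimax Q-learning algorithm is shown to converge almost surely. The synchronous case \cite[Theorem 2]{dkb} is deduced from \cite[Proposition 4.5]{bt}, and the asynchronous case \cite[Theorem 4]{dkb} from \cite[Theorem 3]{tsitsiklis}. A model-free version, which estimates the relaxation parameter, is analyzed by the ODE method under an assumed bound on the iterates \cite[Theorem 5]{dkb}.

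We now recall how convergence results of this kind are proved. In \cite{tsitsiklis,bt}, the iterates are first shown to be bounded by a rescaling argument, and are then confined to a sequence of shrinking boxes. Rescaling is also used in \cite{jjs}. Elementary treatments of standard Q-learning, whose iterates are bounded a priori, are given in \cite{regehr,belomestny}. Finite-time bounds for noise that grows with the iterates are derived from a smoothed Lyapunov function in \cite{chen} and from an averaged noise sequence in \cite{chandak}. The work closest to ours is that of Karandikar and Rao \cite[Theorem 5]{kr}, continued in \cite{krv}. They divide the noise by the running maximum of the iterates, prove boundedness by induction, and then show that the limit superior of the error is zero.

In our work, we take the limit superior of the error \emph{divided by} its running maximum. This number is at most one by definition, so there is nothing to bound beforehand. Our contributions are the following:
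\begin{itemize}
\item We prove a deterministic convergence lemma (Lemma \ref{key}) from a single one-step inequality.
\item We derive from it one theorem that contains all three convergence theorems of \cite{dkb}, without invoking any result of stochastic approximation.
\item We remove the boundedness assumption from the analysis of the model-free algorithm.
\end{itemize}
Several ingredients are known. The contraction estimate is that of \cite{dkb} and is proved again here. The normalization of the noise and an inequality of the form $L\le\beta L$ both appear in \cite{kr}. Deducing convergence of a process from that of a rescaled copy is an idea of \cite{jjs}, and adding the tail of the noise series to the iterate is the perturbed-state device of \cite{ky}. What we add is the observation that, in the max-norm, these combine into inequality \eqref{onestep} below, which gives stability and convergence together.

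\section{Background and Preliminaries}
The game is a tuple $(S,U,V,p,r,\alpha)$, where $S$ is a finite state set, $U$ and $V$ are finite action sets, and $\alpha\in[0,1)$ is the discount factor. We write $z=(i,u,v)$ for an element of $Z=S\times U\times V$; the letter $i$ always denotes the state in $z$. At $z$, the payoff is $r(z)$ and the next state is $j$ with probability $p(j|z)$. All norms are max-norms, $R=\|r\|$, and $s^+=\max\{s,0\}$.

The value of a $|U|\times|V|$ matrix $A$ is
\begin{align*}
\V[A]=\min_y\max_x x^TAy,
\end{align*}
where $x$ and $y$ range over probability vectors. For $Q\in\R^Z$, let $Q(i)$ be the matrix with entries $Q(i,u,v)$. The min-max value function $J^*$ is the unique solution of Shapley's equation \cite{shapley},
\begin{align}\label{shapleyeq}
J^*(i)=\V[Q^*(i)],\qquad Q^*(z)=r(z)+\alpha\sum_{j\in S}p(j|z)J^*(j).
\end{align}
As in \cite{dkb}, fix a relaxation parameter $w$ with
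\begin{align}\label{wstar}
0<w\le w^*:=\frac{1}{1-\alpha\min_z p(i|z)},
\end{align}
and define
\begin{align}\label{dagger}
Q^\dagger(z)=wQ^*(z)+(1-w)J^*(i).
\end{align}

\section{The Algorithm}
All three versions of generalized minimax Q-learning have the following form. For $n\ge0$ and $z\in Z$,
\begin{align}
d_{n+1}(z)&=w_n\big(r(z)+\alpha\V[Q_n(Y_n(z))]\big)+(1-w_n)\V[Q_n(i)],\label{target}\\
Q_{n+1}(z)&=(1-\g_n(z))Q_n(z)+\g_n(z)d_{n+1}(z).\label{update}
\end{align}
The history is described by a filtration $\{\F_n\}$. The initial point $Q_0$ is $\F_0$-measurable. The step-sizes $\g_n(z)\ge0$ and the real parameter $w_n$ are $\F_n$-measurable. The sampled next state $Y_n(z)$ is $\F_{n+1}$-measurable, with
\begin{align}\label{sampling}
\Pr(Y_n(z)=j\mid\F_n)=p(j|z).
\end{align}

\begin{remark}
The synchronous algorithm \cite[Algorithm 1]{dkb} is the case $w_n=w$ with deterministic step-sizes $\g_n(z)=\g_n$. The other two versions are treated in Sections \ref{async} and \ref{modelfree}.
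\end{remark}

\section{Convergence Analysis}
We begin with the two facts about the game that we need. Let $E$ be the matrix of ones.

\begin{lemma}\label{val}
For matrices $A,B$ and real numbers $\lambda\ge0$ and $k$,
\begin{align*}
\V[\lambda A+kE]=\lambda\V[A]+k,\qquad |\V[A]-\V[B]|\le\|A-B\|.
\end{align*}
\end{lemma}
\begin{proof}
The identity holds because $x^TEy=1$. The inequality follows from it, since $\V$ is nondecreasing in the entries and $B-\|A-B\|E\le A\le B+\|A-B\|E$ entrywise.
\end{proof}

For any real $\theta$, define the relaxed Q-Bellman operator
\begin{align*}
(H_\theta Q)(z)=\theta\Big(r(z)+\alpha\sum_jp(j|z)\V[Q(j)]\Big)+(1-\theta)\V[Q(i)].
\end{align*}

\begin{lemma}\label{contraction}
Let $\beta=1-w+w\alpha$. Then $0\le\beta<1$ and, for all $Q\in\R^Z$ and $j\in S$,
\begin{align*}
|\V[Q(j)]-J^*(j)|\le\|Q-Q^\dagger\|,\qquad \|H_wQ-Q^\dagger\|\le\beta\|Q-Q^\dagger\|.
\end{align*}
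\end{lemma}
\begin{proof}
By \eqref{shapleyeq}, \eqref{dagger} and Lemma \ref{val}, $\V[Q^\dagger(j)]=J^*(j)$, and the first inequality follows. Next,
\begin{align*}
(H_wQ-Q^\dagger)(z)=\sum_j\Big(w\alpha p(j|z)+(1-w)\mathbf 1_{\{j=i\}}\Big)\big(\V[Q(j)]-J^*(j)\big).
\end{align*}
The coefficients are nonnegative by \eqref{wstar}, and their sum is $\beta=1-w(1-\alpha)<1$.
\end{proof}

The next lemma is the main step. It involves no probability.

\begin{lemma}\label{key}
Let $Z$ be a finite set, let $\beta\in[0,1)$, and let $e_n,a_n,N_n,\g_n\in\R^Z$ satisfy
\begin{align}\label{rec}
e_{n+1}(z)=(1-\g_n(z))e_n(z)+\g_n(z)\big(a_n(z)+N_n(z)\big).
\end{align}
Put $M_n=\max\{1,\|e_0\|,\ldots,\|e_n\|\}$. Suppose that, for every $z$,
\begin{enumerate}[(a)]
\item $0\le\g_n(z)\to0$ and $\sum_n\g_n(z)=\infty$;
\item $|a_n(z)|\le\beta\|e_n\|+\epsilon_nM_n$, where $\epsilon_n\to0$;
\item the series $\sum_n\g_n(z)N_n(z)/M_n$ converges.
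\end{enumerate}
Then $e_n\to0$.
\end{lemma}
\begin{proof}
Let $L=\limsup_n\|e_n\|/M_n$, so that $0\le L\le1$. Fix $z\in Z$ and $c>\beta L$, and set
\begin{align*}
t_n=\sum_{k\ge n}\frac{\g_k(z)N_k(z)}{M_k},\qquad y_n=\frac{e_n(z)}{M_n}+t_n.
\end{align*}
By (c), $t_n\to0$. Dividing \eqref{rec} by $M_n$ and adding $t_{n+1}$ gives
\begin{align}\label{identity}
\frac{e_{n+1}(z)}{M_n}+t_{n+1}=(1-\g_n(z))\,y_n+\g_n(z)\Big(\frac{a_n(z)}{M_n}+t_n\Big).
\end{align}
For all large $n$ we have $\g_n(z)\le1$, $t_{n+1}\le c$ and, by (b), $a_n(z)/M_n+t_n\le c$. For these $n$,
\begin{align}\label{onestep}
(y_{n+1}-c)^+\le(1-\g_n(z))\,(y_n-c)^+.
\end{align}
Indeed, this is clear if $y_{n+1}\le c$. Otherwise $e_{n+1}(z)>0$, because $t_{n+1}\le c$. Since $M_{n+1}\ge M_n$, the number $y_{n+1}$ is then at most the left side of \eqref{identity}, hence at most $(1-\g_n(z))y_n+\g_n(z)c$. This proves \eqref{onestep}.

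By (a) and \eqref{onestep}, $(y_n-c)^+\to0$, so $\limsup_n e_n(z)/M_n\le c$. The same argument applies to $(-e_n,-a_n,-N_n)$. As $Z$ is finite, $L\le c$. Letting $c\downarrow\beta L$, we obtain $L\le\beta L$, and so $L=0$.

Finally, $M_n>M_{n-1}$ forces $\|e_n\|/M_n=1$, which can now happen only finitely often. Thus $M_n$ is eventually constant, and $L=0$ says that $e_n\to0$.
\end{proof}

To verify (c), we use the fact that a martingale bounded in $L^2$ converges almost surely \cite[Chapter 12]{williams}, in the following standard form.

\begin{lemma}\label{martingale}
Let $\zeta_n$ be $\F_{n+1}$-measurable, with $|\zeta_n|\le C$ for a constant $C$ and $\E[\zeta_n|\F_n]=0$. Let $g_n$ be $\F_n$-measurable, with $\sum_ng_n^2<\infty$ almost surely. Then $\sum_ng_n\zeta_n$ converges almost surely.
\end{lemma}
\begin{proof}
For each positive integer $m$, the partial sums of $\sum_ng_n\zeta_n\mathbf 1_{\{g_0^2+\cdots+g_n^2\le m\}}$ form a martingale with second moments at most $C^2m$, so they converge almost surely. On almost every path, there is an $m$ for which all the indicators equal one.
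\end{proof}

We can now prove the convergence of the algorithm.

\begin{theorem}\label{main}
Let $0<w\le w^*$ and let $\{Q_n\}$ be generated by \eqref{target}--\eqref{sampling}. Suppose that, almost surely, $w_n\to w$ and
\begin{align}\label{steps}
\sum_n\g_n(z)=\infty,\qquad\sum_n\g_n(z)^2<\infty\qquad\text{for all }z\in Z.
\end{align}
Then, almost surely, $Q_n\to Q^\dagger$ and $\V[Q_n(j)]\to J^*(j)$ for all $j\in S$.
\end{theorem}
\begin{proof}
The update \eqref{update} is the recursion \eqref{rec} with
\begin{align*}
e_n=Q_n-Q^\dagger,\qquad a_n=H_{w_n}Q_n-Q^\dagger,\qquad N_n=d_{n+1}-H_{w_n}Q_n.
\end{align*}
Write $J_n(j)=\V[Q_n(j)]$ and $K=1+\|J^*\|$. By Lemma \ref{contraction}, $\|J_n-J^*\|\le\|e_n\|$, and hence $\|J_n\|\le KM_n$. We check that the conditions of Lemma \ref{key} hold almost surely.

Condition (a) follows from \eqref{steps}. Condition (b) holds because, by Lemma \ref{contraction},
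\begin{align*}
|a_n(z)|&\le\|H_wQ_n-Q^\dagger\|+|w_n-w|\,\Big|r(z)+\alpha\sum_jp(j|z)J_n(j)-J_n(i)\Big|\\
&\le\beta\|e_n\|+|w_n-w|(R+2K)M_n.
\end{align*}
For (c), write $\g_n(z)N_n(z)/M_n=g_n\zeta_n$, where
\begin{align*}
g_n=\alpha w_n\g_n(z),\qquad\zeta_n=\frac{1}{M_n}\Big(J_n(Y_n(z))-\sum_jp(j|z)J_n(j)\Big).
\end{align*}
We have $|\zeta_n|\le2K$. Since $J_n$ and $M_n$ are $\F_n$-measurable, \eqref{sampling} gives $\E[\zeta_n|\F_n]=0$. Since $w_n$ converges, \eqref{steps} gives $\sum_ng_n^2<\infty$. Lemma \ref{martingale} now yields (c).

Therefore $e_n\to0$, and with it $J_n\to J^*$, almost surely.
\end{proof}

With $w_n=w$ and $\g_n(z)=\g_n$, Theorem \ref{main} gives the synchronous convergence theorem \cite[Theorem 2]{dkb}.

\subsection{The asynchronous setting}\label{async}
Here a single triple $z_n$ is updated at time $n$, and $\g_n(z)=0$ for $z\ne z_n$. The triple and its step-size may depend on the past. Given these and the past, the next state has law $p(\cdot|z_n)$.

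\begin{corollary}\label{asynccor}
If $w_n=w\in(0,w^*]$ and \eqref{steps} holds almost surely, then the asynchronous iterates converge to $Q^\dagger$ almost surely.
\end{corollary}
\begin{proof}
For $z\ne z_n$, let $Y_n(z)$ be an independent draw from $p(\cdot|z)$, which has no effect on the iterates. Let $\F_n$ contain everything up to and including the choice of $z_n$ and its step-size. Then \eqref{sampling} holds, and Theorem \ref{main} applies.
\end{proof}

This is \cite[Theorem 4]{dkb}. Condition \eqref{steps} is Assumption 5 of that paper. The ergodicity assumed there is used only to make every triple recur infinitely often, so that \eqref{steps} can be met, for instance by the step-size $1/k$ at the $k$th visit.

\section{Relation between Our Proof and Earlier Proofs}
For standard Q-learning, each sampled target is an $\alpha$-contraction as a function of $Q_n$. A bound on $\|Q_n\|$ then follows by induction \cite{gosavi}, and a lemma for bounded processes, such as \cite[Lemma 2]{belomestny}, completes the proof. This induction does not extend to all $w\le w^*$. When $Y_n(z)\ne i$, the target \eqref{target} with $w_n=w$ has Lipschitz constant $w\alpha+|1-w|$, which exceeds one for $w>2/(1+\alpha)$. Only its conditional mean is then a contraction.

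The proofs in \cite{tsitsiklis,bt,kr} allow for such noise, and they treat boundedness and convergence in two stages. In \cite[Theorem 5]{kr}, the recursion is unrolled into weighted sums, the noise is estimated by two summations by parts, an induction bounds the iterates, and a second estimate of the weighted sums gives convergence. In Lemma \ref{key}, all these steps are replaced by \eqref{identity} and \eqref{onestep}. This is possible because an increase of $M_n$ moves each coordinate of the normalized error towards zero, and so cannot spoil a one-sided bound. Our argument is specific to the max-norm, whereas \cite{kr} covers any Banach space. In return, each coordinate may have its own random step-sizes, which is why the asynchronous case needs no further work.

\section{Model-free Generalized Minimax Q-learning}\label{modelfree}
The parameter $w^*$ depends on the unknown $p$. The model-free algorithm of \cite{dkb} is synchronous, with deterministic step-sizes $\g_n$, and estimates $w^*$ as it runs. Let $p'_n(j|z)$ be the fraction of the samples $Y_0(z),\ldots,Y_{n-1}(z)$ that equal $j$, with $p'_0=0$. Starting from a constant $w_0\in[1,1/(1-\alpha)]$, it sets
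\begin{align}\label{wrec}
w_{n+1}=(1-\g_n)w_n+\g_n\hat w_n,\qquad\hat w_n=\frac{1}{1-\alpha\min_zp'_n(i|z)}.
\end{align}
Let $Q^\dagger_{w^*}$ denote \eqref{dagger} with $w=w^*$.

\begin{corollary}\label{mfcor}
If $\sum_n\g_n=\infty$ and $\sum_n\g_n^2<\infty$, then $(Q_n,w_n)\to(Q^\dagger_{w^*},w^*)$ almost surely.
\end{corollary}
\begin{proof}
By \eqref{sampling}, the samples $Y_n(z)$, $n\ge0$, are i.i.d.\ for each $z$. The strong law of large numbers gives $p'_n\to p$, and hence $\hat w_n\to w^*$, almost surely. Apply Lemma \ref{key} to \eqref{wrec}, with a single coordinate, $e_n=w_n-w^*$, $a_n=\hat w_n-w^*$, $N_n=0$ and $\beta=0$. It gives $w_n\to w^*$. Since $w_n$ is $\F_n$-measurable, Theorem \ref{main} applies with $w=w^*$.
\end{proof}

\begin{remark}
Corollary \ref{mfcor} is \cite[Theorem 5]{dkb} without its hypothesis that $\|Q_n\|\le B$ for all $n$ \cite[Assumption 7]{dkb}. In particular, the iterates need not be projected onto a compact set. The estimates $w_n$ may exceed $w^*$, since Lemma \ref{contraction} is used only at their limit.
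\end{remark}

\section{Conclusions}
We have given a self-contained proof that generalized minimax Q-learning converges almost surely for every relaxation parameter in $(0,w^*]$. Measuring the error against its running maximum reduces the analysis to a one-step inequality and the convergence of one martingale series per coordinate. The synchronous, asynchronous and model-free algorithms all follow from the same theorem, and none of them requires an assumed bound on the iterates.

\end{document}
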